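# Can One Hyperparameter Overfit Every Split? Tight Generalization Rates for Bilevel Programming with Ensemble Hypergradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble hypergradient methods average the validation loss over $U$ splits of one data set, running $K$ steps of gradient descent on each training part. We ask whether one hyperparameter can still overfit all $U$ validation sets at once. For regularization hyperparameters, the answer depends on $K$. With exact inner solutions, no family of regularizers overfits more than a single model can overfit the pooled validation data. With truncated inner solutions, one scalar in a smooth convex problem can cancel the benefit of the ensemble, up to a constant factor. The reason is that early-stopped gradient descent can respond to its data with the wrong sign. We determine the worst-case generalization and excess errors up to universal constants, for every collection of splits. The rate is not monotone in $K$, and it involves neither the number of hyperparameters nor the number of outer steps. For leave-one-out tuning of normalized convex problems on $n$ samples, it is $n^{-1/2}+\min\{K/n,\,n/K\}$.

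## 1 Introduction

The accuracy of a learned model often depends on how it is regularized. Gradient-based hyperparameter optimization (HPO) makes this choice by bilevel programming. An inner problem fits the model to training data, and an outer problem adjusts the hyperparameter to lower a validation loss [2, 3]. The method scales to very many hyperparameters, but it can overfit the validation set [3, 4].

Zhou, Shu, Liu and Meng [1] propose the ensemble hypergradient (EHG) as a remedy. They split the same $n$ samples in $U$ ways and run gradient descent on

$$
\widehat F(\lambda)=\frac1U\sum_{i=1}^U V_i\big(\theta_i(\lambda)\big). \tag{1}
$$

Here $\theta_i(\lambda)$ results from $K$ gradient steps on the $i$th training set, and $V_i$ is the loss on the $m$ remaining samples.

The $U$ models share one hyperparameter. However, each has its own training set, and that set determines which samples were held out. A well-chosen $\lambda$ might therefore steer each model toward its own validation set. This raises our question:

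> *Can one hyperparameter overfit all the splits at once?*

Existing theory does not decide this. The generalization bound in [1, Section 7] does not depend on $U$, and it grows exponentially in $K$ and in the number $T$ of outer steps. The other stability analyses of bilevel HPO [4–6] use one split.

We answer the question for hyperparameters that enter through a regularizer. For smooth convex inner problems, the worst-case generalization error has order

$$
\underbrace{\frac{\sigma B}{\sqrt N}}_{\textbf{pooling term}}
\;+\;
\underbrace{\min\Big\{\frac{\sigma^2\tau}{n},\ \frac nm\,\frac{B^2q^{2K}}{\tau}\Big\}}_{\textbf{truncation term}}. \tag{2}
$$

Here $\sigma$ is the gradient noise level, $B$ bounds the inner solutions, and $q$ is the contraction factor of an inner step of size $\alpha$. The effective training time is $\tau=\alpha\sum_{k<K}q^k$. The effective validation size $N$ has order $\min\{Um,n\}$ for the usual splitting schemes. Only the first term benefits from more splits. The second rises and then falls with $K$, and it can reach the single-split level $\sigma B/\sqrt m$. Table 1 compares this result with earlier ones.

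**Table 1.** Generalization results for gradient-based HPO.

| | Several splits | Improves with $U$ | Bounded in $T$ | Matching lower bound |
|---|---|---|---|---|
| Bao et al. [4] | ✗ | ✗ | ✗ | ✗ |
| Wang et al. [5] | ✗ | ✗ | ✗ | for stability |
| Zhou et al. [1] | ✓ | ✗ | ✗ | ✗ |
| This paper (regularizers) | ✓ | ✓ | ✓ | for the error itself |

Our contributions are the following.

(1) We show that exact inner solutions cannot overfit the splits separately. This holds for arbitrary losses, regularizers and splits, without convexity (Theorem 4).

(2) We prove the upper bound (2) uniformly over the hyperparameter. It therefore covers every outer algorithm and every $T$ (Theorem 6).

(3) We construct a smooth convex function on the plane for which gradient descent ends *lower* when it is pushed *upward* (Lemma 7). This yields our main result, a matching lower bound with one scalar hyperparameter and at most three model parameters (Theorem 8). EHG itself can incur the truncation term (Proposition 9).

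(4) We determine how many inner steps secure the benefit of $U$ splits. We also show that truncation can make leave-one-out tuning inconsistent in the worst case (Section 5).

Section 2 sets up the problem. Sections 3 and 4 state the upper and lower bounds, and Section 5 draws consequences. Section 6 discusses related work. The main proofs are in the appendices.

## 2 Preliminary

### 2.1 HPO with Multiple Splits

Let $z_1,\dots,z_n$ be i.i.d. samples. A model $\theta\in\mathbb R^d$ has loss $\ell(\theta;z)$ and risk $R(\theta)=\mathbb E\,\ell(\theta;z)$. Fix validation index sets $I_1,\dots,I_U$, each of size $m$ with $1\le m\le n/2$. Write $\gamma=m/(n-m)$ for the splitting ratio. The inner objective and the validation loss of split $i$ are

$$
G_i(\lambda,\theta)=\frac1{n-m}\sum_{j\notin I_i}\ell(\theta;z_j)+\Omega(\lambda,\theta),
\qquad
V_i(\theta)=\frac1m\sum_{j\in I_i}\ell(\theta;z_j).
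$$

The hyperparameter ranges over an arbitrary set $\Lambda$, and the regularizer $\Omega$ may depend on it in any way.

The *pooled validation loss* and the *effective validation size* are

$$
\overline V(\theta)=\frac1U\sum_{i}V_i(\theta)=\sum_{j}w_j\,\ell(\theta;z_j),
\qquad
N=\frac1{\sum_jw_j^2},
$$

where $w_j=|\{i:j\in I_i\}|/(Um)$. Always $m\le N\le\min\{Um,n\}$. Disjoint validation sets give $N=Um$. We call the splits *balanced* if all $w_j$ are equal, as in $k$-fold cross-validation, and then $N=n$.

For random splits drawn independently of the data, our results apply conditionally on the splits. For $U$ independent uniform splits,

$$
\mathbb E\frac1N=\frac1{Um}+\frac{1-1/U}{n}.
$$

This is the usual variance factor of Monte Carlo cross-validation [10].

### 2.2 Gradient-based HPO and Its Errors

Iterative differentiation (ITD) starts each inner problem at a fixed $\theta_0$ and sets

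$$
\theta_{i,k+1}=\theta_{i,k}-\alpha\nabla_\theta G_i(\lambda,\theta_{i,k}),
\qquad \theta_i(\lambda)=\theta_{i,K}. \tag{3}
$$

EHG then performs the updates $\lambda^{(t+1)}=\lambda^{(t)}-\alpha_{out}\nabla\widehat F(\lambda^{(t)})$. Its online variant, OEHG, changes $\lambda$ after every inner step [1].

Let $F(\lambda)=\frac1U\sum_iR(\theta_i(\lambda))$, and let $\hat\lambda$ minimize $\widehat F$ when a minimizer exists. We study the generalization error and the excess error,

$$
\mathrm{GE}=\mathbb E\sup_{\lambda}\big[F(\lambda)-\widehat F(\lambda)\big],
\qquad
\mathrm{EE}=\mathbb EF(\hat\lambda)-\inf_\lambda\mathbb EF(\lambda).
$$

Suprema and selections are assumed measurable. The generalization error in [1] is $F-\widehat F$ at the returned hyperparameter, so GE bounds its expectation for every outer algorithm. Since $\mathbb E\widehat F(\lambda)=\mathbb EF(\lambda)$ for each fixed $\lambda$, we also have $\mathrm{EE}\le\mathrm{GE}$.

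## 3 Validation Overfitting From a Pooling Perspective

### 3.1 Assumptions

**Assumption 1.** For every $\lambda$ and every training set, the inner objective is $\mu$-strongly convex and $L$-smooth in $\theta$, where $0\le\mu\le L$. It has a minimizer within distance $B$ of $\theta_0$. The step size satisfies $\alpha L\le1$ and $\alpha\mu\le1/2$.

The merely convex case $\mu=0$ is included. Let $\mathbb B$ be the ball of radius $2B$ around $\theta_0$. For $c\in\mathbb R^n$, put

$$
S(c)=\sup_{\theta\in\mathbb B}\Big\|\sum_jc_j\big(\nabla\ell(\theta;z_j)-\nabla R(\theta)\big)\Big\|.
$$

**Assumption 2.** The loss and the risk are continuously differentiable, and $\mathbb ES(c)^2\le\sigma^2\|c\|^2$ for every fixed $c\in\mathbb R^n$.

**Remark.** This is a uniform version of bounded gradient variance. For a linear loss, $\sigma^2$ can be taken to be that variance. For logistic regression and similar models, $\sigma$ does not depend on the dimension (Appendix A.3).

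We call a problem *admissible* if it satisfies both assumptions. Throughout, $K\ge1$ and

$$
q=1-\alpha\mu,\qquad \tau_k=\alpha\sum_{l=0}^{k-1}q^l,\qquad \tau=\tau_K,\qquad
H_K=\min\Big\{\frac{\sigma^2\tau}{n},\ \frac nm\,\frac{B^2q^{2K}}{\tau}\Big\}.
$$

### 3.2 Theoretical Bound for Exact Inner Solutions

The training and validation losses of a split, weighted by their sizes, add up to the same function for every split. This gives the following deterministic inequality, which needs neither assumption.

**Lemma 3 (Pooling inequality).** Let $\Theta$ be any set of models. Fix $\lambda$ and $\theta_1,\dots,\theta_U\in\Theta$, and put $\varepsilon_i=G_i(\lambda,\theta_i)-\inf_\Theta G_i(\lambda,\cdot)$. Then

$$
\frac1U\sum_iV_i(\theta_i)\ \ge\ \frac1U\sum_i\overline V(\theta_i)-\frac1{\gamma U}\sum_i\varepsilon_i .
$$

Thus exact solutions do, on average, no better on their own validation sets than on the pooled one.

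**Theorem 4.** Suppose that, in place of (3), each $\theta_i(\lambda)$ minimizes $G_i(\lambda,\cdot)$ over $\Theta$. Then, for every sample,

$$
\inf_\lambda\widehat F(\lambda)\ge\inf_\Theta\overline V,
\qquad
\sup_\lambda\big[F(\lambda)-\widehat F(\lambda)\big]\le\sup_\Theta\,\big[R-\overline V\big].
$$

Both are equalities if, for each $\theta\in\Theta$, some $\lambda$ makes all the $\theta_i(\lambda)$ equal to $\theta$. If Assumption 2 holds and $\Theta$ is the ball of radius $B$ around $\theta_0$, then $\mathrm{GE}\le\sigma B/\sqrt N$.

**Remark.** With the richest possible regularizer, the bilevel program has the same value as fitting one model to the pooled validation data. Further hyperparameters cannot lower this value. For balanced splits and plain empirical risk minimization, the first inequality is the known fact that cross-validation error is at least training error [7, 8].

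### 3.3 Theoretical Bound for Truncated Inner Solutions

Lemma 3 is useful when $K$ is large. When $K$ is small, the $U$ models stay close together, by the stability argument of Hardt, Recht and Singer [9].

**Lemma 5.** Consider an admissible problem. In (3), replace $\lambda$ by a possibly data-dependent sequence $\lambda_0,\dots,\lambda_{K-1}$ shared by all splits. Then

$$
\mathbb E\sup\ \frac1U\sum_i(R-V_i)(\theta_{i,K})\le\frac{2\sigma B}{\sqrt N}+\frac{3\sigma^2\tau}{n},
$$

where the supremum is over all sequences whose iterates remain in $\mathbb B$.

This also covers OEHG with a common initialization and iterates in $\mathbb B$. For ITD, the iterates remain in $\mathbb B$ automatically, and the two lemmas give the following bound.

**Theorem 6.** For every admissible problem and every collection of splits,

$$
\mathrm{EE}\le\mathrm{GE}\le\frac{2\sigma B}{\sqrt N}+12H_K .
$$

**Remark.** It is tempting to regard $H_K$ as an artifact of the proof, and in the simplest case it is one. Suppose that $\theta_0=0$ and $G_i=\frac12\theta^\top A\theta-\langle g_i,\theta\rangle$, with the same $A$ for all splits. Then $\theta_{i,K}=Pg_i$, where $P=\alpha\sum_{k<K}(I-\alpha A)^k$ is positive definite. This point minimizes $G_i+\frac12\theta^\top(P^{-1}-A)\theta$, as in [13]. Early stopping is then another regularizer, and Theorem 4 applies. The next section shows that this fails for general convex problems.

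## 4 Truncation Can Remove the Benefit of the Ensemble

### 4.1 A Wrong-Sign Response of Gradient Descent

Subtracting $\delta\langle e,x\rangle$ from an objective, with $\delta>0$, can never decrease $\langle e,x\rangle$ at a minimizer. The $K$th gradient iterate can behave in the opposite way.

Picture a balloon under a gable roof, blown sideways by a steady wind. It climbs one side, passes the ridge, and is pushed down the other side. With more buoyancy it passes the ridge earlier. If we stop the clock soon afterward, the more buoyant balloon is the lower one.

To formalize this, fix $a>0$ and define

$$
e=(0,1),\qquad g_0=(a,a),\qquad r_0=\frac{11\,a\tau}{4\sqrt5\,q^K},\qquad x_0=-\frac{r_0}{\sqrt5}(2,1).
$$

Let $C$ be the intersection of the cone $\{(s_1,s_2):s_2\le-|s_1|/2\}$ with the closed disk of radius $r_0$ around the origin. The function

$$
h(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,C)^2
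$$

is $\mu$-strongly convex and $L$-smooth. Run $K$ gradient steps of size $\alpha$ from $x_0$ on $h(x)-\langle g_0+\delta e,x\rangle$. Let $y(\delta)=\langle e,x_K\rangle$ be the final height.

**Lemma 7.** Suppose that $L\tau\ge3$. For $|\delta|<a/4$,

$$
\Big|\,y(\delta)+\frac{a\tau}5\,f\Big(\frac\delta a\Big)\Big|\le\frac{3a}L,
\qquad\text{where } f(s)=\frac{(1-s)(s+1/4)}{3+s}. \tag{4}
$$

For every $\delta\in\mathbb R$, we have $|y(\delta)-y(0)|\le\tau|\delta|$ and

$$
\delta\,\big(y(\delta)-y(0)\big)\le-\frac{\tau\delta^2}{40}+\frac{6a|\delta|}{L}+\frac{17\,\tau\delta^4}{a^2}. \tag{5}
$$

**Remark.** For $a/(L\tau)\ll|\delta|\ll a$, the response has the wrong sign. Its size is within a constant factor of the largest that stability permits. The step size may be arbitrarily small, so the effect is not caused by overshooting.

### 4.2 Lower Bound for the Bilevel Program

Take the loss $-z\langle e,x\rangle$ with scalar data, and add $\lambda\langle e,x\rangle$ to the regularizer. When $\mu>0$, this hyperparameter simply moves the center of a ridge penalty.

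If $\lambda$ equals the mean of all the data, split $i$ is pushed by the deviation $\delta_i$ of its training mean from that overall mean. Its validation mean deviates by $-\delta_i/\gamma$. A wrong-sign response to the training data therefore moves each model toward its own validation data. This leads to the main result.

**Theorem 8.** There is a universal constant $c>0$ with the following property. Fix any splits and any $L,\mu,\alpha,B,\sigma,K$ as in Section 3.1, with $\sigma\le LB$ and $\alpha LK\ge1$. Then there is an admissible problem with $d\le3$, a compact set $\Lambda\subset\mathbb R$ and a linear loss, for which

$$
\mathrm{GE}\ge\mathrm{EE}\ge c\,\Big(\frac{\sigma B}{\sqrt N}+H_K\Big)
$$

for every choice of the minimizer $\hat\lambda$.

**Remark.** Under these conditions, Theorems 6 and 8 show that both worst-case errors have order (2). The condition $\alpha LK\ge1$ is automatic for the standard step size $1/L$. The lower bound holds for every collection of splits, so even averaging over all $\binom nm$ splits does not remove $H_K$.

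### 4.3 Lower Bound for the EHG Algorithm

Theorem 8 concerns global minimizers of (1). The iterates of EHG can incur the truncation term as well.

**Proposition 9.** Suppose that the splits are balanced, $\sigma\le LB$ and $L\tau\ge10^6$. For every $T\ge1$ and $\alpha_{out}>0$, there is an admissible problem with $d=3$ and $\Lambda=\mathbb R$, infinitely differentiable in $(\lambda,\theta)$, such that EHG started at $0$ satisfies

$$
\mathbb E\big[F(\lambda^{(T)})-\widehat F(\lambda^{(T)})\big]\ge cH_K-\frac{\sigma B}{\sqrt n}
$$

for a universal constant $c>0$.

**Remark.** This construction has large derivatives in $\lambda$, which our assumptions allow. When those derivatives are controlled and $T$ is small, stability bounds such as those of [4] can be smaller than (2).

## 5 Consequences for the Choice of $K$ and $U$

### 5.1 The Number of Inner Steps

**Corollary 10.** If $\mu>0$ and $K\ge\ln(N/m)/(2\alpha\mu)$, every admissible problem has $\mathrm{GE}\le14\,\sigma B/\sqrt N$. Conversely, if $L\tau\ge n/\sqrt m$, then for some noise level $\sigma\le LB$ there is an admissible problem with

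$$
\mathrm{EE}\ge c\,q^K\sqrt{\frac Nm}\cdot\frac{\sigma B}{\sqrt N}.
$$

**Proof.** A minimum is at most a geometric mean, so $H_K\le\sigma Bq^K/\sqrt m$. The first claim follows from Theorem 6 and $q^K\le\exp(-\alpha\mu K)$. The bound on $H_K$ is an equality for $\sigma=nBq^K/(\tau\sqrt m)$. This value is at most $LB$ when $L\tau\ge n/\sqrt m$, and then also $\alpha LK\ge L\tau\ge1$. Theorem 8 gives the second claim. $\square$

**Remark.** Let $\alpha=1/L$ and $\kappa=L/\mu$. Since $N/m\le U$, taking $K\ge\frac\kappa2\ln U$ secures the full benefit of the ensemble. For disjoint validation sets and long unrolling on ill-conditioned problems, the converse shows that this threshold is sharp up to $O(\kappa)$ steps.

### 5.2 An Instance: Leave-One-Out Tuning

Take $m=1$, $U=n$, $\mu=0$ and $\alpha=L=B=\sigma=1$, and hold out each sample once. Both worst-case errors have order

$$
\frac1{\sqrt n}+\min\Big\{\frac Kn,\ \frac nK\Big\}.
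$$

The rate is $n^{-1/2}$ when $K\le\sqrt n$, and again when $K\ge n^{3/2}$. At $K=n$, the worst-case error does not tend to zero.

The failure is not caused by a large model class. Choosing $\lambda$ to minimize the full-sample loss $\frac1U\sum_i\overline V(\theta_i(\lambda))$ has excess error at most $4/\sqrt n$, by (6) below and its counterpart for $\overline V-R$. In this regime, holding data out is what makes the selection fail.

Table 2 summarizes the trends. They differ from those read off the upper bound in [1], where the generalization error increases with $K$ and $T$ and is unaffected by $U$.

**Table 2.** Trends of the two terms in (2). A dash means no dependence.

| Increasing quantity | Pooling term | Truncation term |
|---|---|---|
| Inner steps $K$ | – | ↗, then ↘ |
| Splits $U$ (usual schemes) | ↘ until $U\approx n/m$ | – |
| Outer steps $T$ | – | – |
| Number of hyperparameters | – | – |

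## 6 Related Work

**Generalization of bilevel HPO.** Bao et al. [4] introduced stability on the validation set for unrolled differentiation. Wang et al. [5] proved lower bounds on stability, and Zhang et al. [6] studied stochastic bilevel methods. Zhou et al. [1] extended the stability approach to several splits. These works allow the loss itself to depend on $\lambda$, which we do not. In return, we obtain matching bounds on the error that hold uniformly in $T$ and capture the joint effect of $K$ and $U$.

**Cross-validation.** Kearns and Ron [7] based their sanity-check bounds on the property that leave-one-out error overestimates training error. Cornec [8] used the same property for symmetric splitting schemes. Lemma 3 adapts this idea to arbitrary splits, common regularizers and inexact solutions, by a standard exchange argument. Arlot and Lerasle [15] and Nagler et al. [10] quantify the gain from more splits in specific models or under regularity conditions. Nachum, Urbanke and Weinberger [16, 17] prove lower bounds on the mean squared error of cross-validation for a fixed learning rule. The negative relation between training and validation means is also known, and Austin, Pe'er and Korem [12] study how it distorts evaluation. Our construction shows that convex gradient descent can exploit this relation at the largest order allowed by Theorem 6.

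**Early stopping and explicit regularization.** For least squares, early stopping closely resembles ridge regression [13]. Patil, Wu and Tibshirani [14] prove that leave-one-out cross-validation is consistent along the least-squares gradient path when the total step length is bounded. Our lower bound concerns long unrolling on a non-quadratic objective, where early stopping and exact regularized minimization have different worst-case rates.

## 7 Conclusion

A regularization hyperparameter cannot overfit the splits separately when the inner problems are solved exactly. It can do so when they are truncated, even in a three-dimensional convex problem. The rate (2) describes both cases and the transition between them.

**Limitations and future work.** Our lower bounds are worst-case statements with very small constants. They separate the two regimes when $n/m$ is large, and we make no quantitative claim about five-fold cross-validation on particular data. The upper bounds rely on uniform convergence over the model class. They do not cover sample weights or learned feature maps. We also leave open whether the truncation term occurs for least squares with random design, and how many outer steps are needed to incur it when the regularizer varies slowly with $\lambda$.

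## References

[1] Y. Zhou, J. Shu, J. Liu, D. Meng. Understanding the generalization of bilevel programming in hyperparameter optimization: A tale of bias-variance decomposition. arXiv:2602.17947, 2026.

[2] D. Maclaurin, D. Duvenaud, R. Adams. Gradient-based hyperparameter optimization through reversible learning. ICML, 2015.

[3] L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. ICML, 2018.

[4] F. Bao, G. Wu, C. Li, J. Zhu, B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. NeurIPS, 2021.

[5] R. Wang et al. Lower bounds of uniform stability in gradient-based bilevel algorithms for hyperparameter optimization. NeurIPS, 2024.

[6] X. Zhang, H. Chen, B. Gu, T. Gong, F. Zheng. Fine-grained analysis of stability and generalization for stochastic bilevel optimization. arXiv:2604.04090.

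[7] M. Kearns, D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. Neural Computation, 1999.

[8] M. Cornec. Concentration inequalities of the cross-validation estimator for empirical risk minimiser. arXiv:1011.0096, 2010.

[9] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[10] T. Nagler, L. Schneider, B. Bischl, M. Feurer. Reshuffling resampling splits can improve generalization of hyperparameter optimization. NeurIPS, 2024.

[11] D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS, 2018.

[12] G. Austin, I. Pe'er, T. Korem. Distributional bias compromises leave-one-out cross-validation. arXiv preprint, 2024.

[13] A. Ali, J. Z. Kolter, R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. AISTATS, 2019.

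[14] P. Patil, Y. Wu, R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793, 2024.

[15] S. Arlot, M. Lerasle. Choice of V for V-fold cross-validation in least-squares density estimation. JMLR, 2016.

[16] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

[17] I. Nachum, R. Urbanke, T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

[18] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences, 2009.

[19] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

## Appendix A: Proofs of the Results in Section 3

### A.1 Auxiliary facts

Let $G$ be $\mu$-strongly convex and $L$-smooth, with a minimizer $\theta^*$, and let $\alpha\le1/L$. We use two standard facts.

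- **(F1)** The map $\theta\mapsto\theta-\alpha\nabla G(\theta)$ is $q$-Lipschitz.
- **(F2)** After $J$ gradient steps from $\theta$, the objective gap is at most $\|\theta-\theta^*\|^2/(2\alpha J)$ [18, Theorem 3.1].

By (F1) and Assumption 1, the iterates (3) remain in $\mathbb B$.

For $\theta\in\mathbb B$, we have $(R-\overline V)(\theta)\le(R-\overline V)(\theta_0)+\|\theta-\theta_0\|\,S(w)$. The first term on the right has mean zero, and $\|w\|=N^{-1/2}$. Hence

$$
\mathbb E\sup_{\|\theta-\theta_0\|\le b}(R-\overline V)(\theta)\le\frac{\sigma b}{\sqrt N}
\qquad\text{for } b\le2B. \tag{6}
$$

### A.2 The upper bounds

**Proof of Lemma 3.** Put $\Psi(\theta)=\frac1{n-m}\sum_{j=1}^n\ell(\theta;z_j)+\Omega(\lambda,\theta)$, so that $G_i=\Psi-\gamma V_i$. For all $i$ and $i'$,

$$
\Psi(\theta_i)-\gamma V_i(\theta_i)\le\Psi(\theta_{i'})-\gamma V_i(\theta_{i'})+\varepsilon_i .
$$

Average over all $U^2$ pairs. The terms in $\Psi$ cancel, and division by $\gamma$ gives the claim. $\square$

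**Proof of Theorem 4.** Lemma 3 gives $\widehat F(\lambda)\ge\frac1U\sum_i\overline V(\theta_i(\lambda))$, which implies both inequalities. If all the models equal $\theta$, then $\widehat F(\lambda)=\overline V(\theta)$ and $F(\lambda)=R(\theta)$. This proves the equalities. The last claim follows from (6). $\square$

**Proof of Lemma 5.** Let $c^{(i)}=(\mathbf 1_{I_1}-\mathbf 1_{I_i})/(n-m)$. Its entries sum to zero, $\|c^{(i)}\|^2\le2m/(n-m)^2$, and $G_i-G_1=\sum_jc^{(i)}_j\ell(\cdot\,;z_j)$. By (F1),

$$
\|\theta_{i,k+1}-\theta_{1,k+1}\|\le q\,\|\theta_{i,k}-\theta_{1,k}\|+\alpha S(c^{(i)}).
$$

Thus $\|\theta_{i,K}-\theta_{1,K}\|\le\tau S(c^{(i)})$. The function $R-V_i$ is $S(\mathbf 1_{I_i}/m)$-Lipschitz on $\mathbb B$. Replacing each $\theta_{i,K}$ by $\theta_{1,K}$ therefore gives

$$
\frac1U\sum_i(R-V_i)(\theta_{i,K})
\le\sup_{\mathbb B}(R-\overline V)+\frac\tau U\sum_iS(c^{(i)})\,S(\mathbf 1_{I_i}/m).
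$$

The right side does not depend on the hyperparameters. By Cauchy–Schwarz, each product has expectation at most $\sqrt2\,\sigma^2/(n-m)\le3\sigma^2/n$. Now apply (6). $\square$

**Proof of Theorem 6.** Lemma 5 gives the bound with the first entry of $H_K$. For the second entry, let $J=\min\{K,\lfloor1/(\alpha\mu)\rfloor\}$, with $J=K$ if $\mu=0$. Since $\alpha\mu\le1/2$,

$$
q^J\ge\frac14,\qquad \tau\le\min\{\alpha K,1/\mu\}\le\frac32\,\alpha J .
$$

Apply (F1) to the first $K-J$ steps and (F2) to the last $J$. For all $i$ and $\lambda$, this gives

$$
\varepsilon_i\le\frac{B^2q^{2(K-J)}}{2\alpha J}\le\frac{12B^2q^{2K}}\tau .
$$

Combine this with Lemma 3, inequality (6) and $1/\gamma\le n/m$. $\square$

### A.3 Assumption 2 for generalized linear models

Let $\ell=\phi(\langle x,\theta\rangle;y)$, where $\|x\|\le1$, $|\phi'|\le M$ and $\phi'$ is $L$-Lipschitz. We follow the method of [11]. By symmetrization and the Khinchin–Kahane inequality, it suffices, up to a universal factor, to bound

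$$
\mathbb E_\epsilon\sup_{\theta\in\mathbb B,\ \|u\|\le1}\sum_j\epsilon_j\psi_j(\theta,u),
\qquad \psi_j=c_j\,\phi'(\langle x_j,\theta\rangle;y_j)\,\langle x_j,u\rangle,
$$

for fixed data and independent random signs $\epsilon_j$.

Suppose that the increments of each $\psi_j$ are bounded by the Euclidean increments of a vector function $\Psi_j$. Maurer's inequality [19] then bounds the display by $\sqrt2\,\mathbb E\sup\sum_j\langle\epsilon'_j,\Psi_j\rangle$, where the $\epsilon_j'$ have independent sign entries. The choice $\Psi_j=\sqrt2\,c_j\big(L\langle x_j,\theta-\theta_0\rangle,\,M\langle x_j,u\rangle\big)$ qualifies and gives the bound $2(2LB+M)\|c\|$. Hence Assumption 2 holds with $\sigma=O(M+LB)$.

## Appendix B: Proofs of the Results in Section 4

### B.1 The trajectory under the roof

**Proof of Lemma 7.** The two sides of the roof have the orthonormal frames

$$
u_1=\tfrac1{\sqrt5}(2,1),\quad \nu_1=\tfrac1{\sqrt5}(-1,2),
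\qquad
u_2=\tfrac1{\sqrt5}(2,-1),\quad \nu_2=\tfrac1{\sqrt5}(1,2).
$$

The cone is generated by $-u_1$ and $u_2$, and its outer normals are $\nu_1$ and $\nu_2$. Also $x_0=-r_0u_1$.

Write $s=\delta/a\in(-\frac14,\frac14)$ and $g=a(1,1+s)$. Then $\|g\|\le1.61a$, both $\langle g,\nu_1\rangle$ and $\langle g,\nu_2\rangle$ are positive, and

$$
v_1:=\langle g,u_1\rangle=\frac{a(3+s)}{\sqrt5},\qquad
v_2:=\langle g,u_2\rangle=\frac{a(1-s)}{\sqrt5}.
$$

If $\Pi$ denotes projection onto $C$, a gradient step is

$$
x_{k+1}=(1-\alpha L)\,x_k+\alpha(L-\mu)\,\Pi x_k+\alpha g. \tag{7}
$$

The first two coefficients are nonnegative and sum to $q$. We first analyze (7) with $\Pi$ the projection onto the whole cone. Step 3 shows that this gives the same trajectory.

*Step 1: the ascent.* Put $\zeta_k=-q^kr_0+v_1\tau_k$, so that $\zeta_{k+1}=q\zeta_k+\alpha v_1$. By the choice of $r_0$,

$$
\zeta_K=\frac{a\tau}{\sqrt5}\Big(s+\frac14\Big)>0 .
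$$

Let $j\le K$ be the first index with $\zeta_j>0$. We claim that, for $k\le j$,

$$
x_k=\zeta_ku_1+p_k\nu_1,\qquad 0\le p_k\le\langle g,\nu_1\rangle/L .
$$

This holds for $k=0$. If it holds for some $k<j$, then $\zeta_k\le0$, and so $\Pi x_k=\zeta_ku_1$. Equation (7) then gives the claim for $k+1$, with $p_{k+1}=(1-\alpha L)p_k+\alpha\langle g,\nu_1\rangle$.

Since $0<\zeta_j\le\alpha v_1\le v_1/L$, it follows that $\|x_j\|\le\|g\|/L$.

*Step 2: the descent.* The convex cone $W=\{x:\langle x,u_1\rangle\ge0,\ \langle x,\nu_2\rangle\ge0\}$ contains $x_j$, $g$ and $u_2$. For $x\in W$, we have $\Pi x=\langle x,u_2\rangle_+u_2$. Indeed, if $\langle x,u_2\rangle\ge0$, the residual is a nonnegative multiple of $\nu_2$. Otherwise $x$ has nonpositive inner product with both generators, so $\Pi x=0$. Hence (7) keeps the iterates in $W$ from time $j$ onward.

For $k\ge j$, write $x_k=\xi_ku_2+p'_k\nu_2$. Then $p'_{k+1}=(1-\alpha L)p'_k+\alpha\langle g,\nu_2\rangle$, so $0\le p'_k\le\|g\|/L$. Moreover,

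$$
\xi_{k+1}=(1-\alpha L)\,\xi_k+\alpha(L-\mu)(\xi_k)_++\alpha v_2 .
$$

This update is $1$-Lipschitz, and its orbit from $0$ is $v_2\tau_0,v_2\tau_1,\dots$. Therefore

$$
|\xi_k-v_2\tau_{k-j}|\le|\xi_j|\le\|g\|/L. \tag{8}
$$

*Step 3: the disk is inactive.* For $k<j$, we have $\|\Pi x_k\|=|\zeta_k|\le r_0$. For $j\le k\le K$, inequality (8) and $L\tau\ge3$ give

$$
\|\Pi x_k\|\le0.56\,a\tau+1.61\,a/L\le1.1\,a\tau\le r_0 .
$$

All these projections lie in $C$, so they are also the projections onto $C$.

*Step 4: the final height.* We have $\zeta_K=q^{K-j}\zeta_j+v_1\tau_{K-j}$, and hence $|\zeta_K/v_1-\tau_{K-j}|\le\alpha$. Together with (8), this gives $|\xi_K-v_2\zeta_K/v_1|\le2\|g\|/L$. Now

$$
y(\delta)=\frac{-\xi_K+2p'_K}{\sqrt5},
\qquad
\frac{v_2\zeta_K}{\sqrt5\,v_1}=\frac{a\tau}5f(s).
$$

The error in (4) is thus at most $4\|g\|/(\sqrt5L)\le3a/L$.

*Step 5: proof of (5).* Direct calculation gives

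$$
f(s)-f(0)=s\cdot\frac{2-3s}{3(3+s)} .
$$

For $|s|<1/4$, the fraction is at least $5/39>1/8$. Applying (4) at $\delta$ and at $0$ proves (5) for $|\delta|<a/4$.

By (F1), $y$ is $\tau$-Lipschitz on $\mathbb R$. For $|\delta|\ge a/4$, it follows that

$$
\delta\big(y(\delta)-y(0)\big)\le\tau\delta^2\le-\frac{\tau\delta^2}{40}+\frac{41}{40}\cdot\frac{16\,\tau\delta^4}{a^2}.
$$

This proves (5) in the remaining case. $\square$

### B.2 The lower bound

**Proof of Theorem 8.** Put $Q=\sigma B/\sqrt N$ and $\rho=1-(1-\alpha L)^K$. Since $\alpha LK\ge1$, we have $\rho\in[\frac12,1]$. On a quadratic with Hessian $LI$, the $K$ gradient steps cover the fraction $\rho$ of the way to the minimizer.

The data will be scalar. Write $\bar z$ for the full-sample mean, $\bar z_i^{tr}$ and $\bar z_i^{val}$ for the means in split $i$, and $\bar z_w=\sum_jw_jz_j$. We use two elementary facts. First, a weighted sum $A$ of independent random signs satisfies $\mathbb EA^4\le3(\mathbb EA^2)^2$. Second, if $\mathbb EX>0$ and $0<t<1$, then

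$$
\mathbb P(X>t\,\mathbb EX)\ge(1-t)^2\,\frac{(\mathbb EX)^2}{\mathbb EX^2}. \tag{9}
$$

This is the Paley–Zygmund inequality. It holds for signed $X$ too, by Cauchy–Schwarz applied to $(1-t)\mathbb EX\le\mathbb E[X\mathbf 1\{X>t\,\mathbb EX\}]$.

*Step 1: the pooling term.* Let $d=1$, $\theta_0=0$ and $\Lambda=\{-1,1\}$. Let $z$ be uniform on $\{\pm\sigma/4\}$, and put

$$
\ell(\theta;z)=(\beta-z)\theta,\qquad \beta=\frac{\sigma}{8\sqrt N},\qquad
\Omega(\lambda,\theta)=\frac L2\Big(\theta-\frac{\lambda B}2\Big)^2 .
$$

The inner minimizer is $\lambda B/2+(\bar z_i^{tr}-\beta)/L$. Its absolute value is at most $B$, so the problem is admissible. We have

$$
F(1)-F(-1)=\rho B\beta,\qquad \widehat F(1)-\widehat F(-1)=\rho B(\beta-\bar z_w).
$$

The variable $\bar z_w$ is symmetric with variance $4\beta^2$. Applying (9) to $\bar z_w^2$ with $t=1/4$ gives $\mathbb P(\bar z_w>\beta)\ge3/32$. On this event $\hat\lambda=1$. Hence

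$$
\mathrm{EE}\ge\frac{3}{512}\,Q. \tag{10}
$$

If $L\tau<10^6$, then $H_K\le10^6\sigma^2/(Ln)\le10^6Q$, and (10) proves the theorem. From now on, assume that $L\tau\ge10^6$.

*Step 2: the second problem.* Let $\sigma_0$ be the largest number such that

$$
\sigma_0\le\frac\sigma{16},\qquad \omega:=\sigma_0\sqrt{\frac\gamma n}\le\frac{Bq^K}{1000\,\tau}.
$$

Since $1/\gamma\ge n/(2m)$,

$$
H:=\frac{\tau\omega^2}\gamma=\frac{\tau\sigma_0^2}n\ge\frac{H_K}{2\cdot10^6}.
$$

Use the roof of Section 4.1 with $a=100\,\omega$. Then $r_0\le B/8$ and $a/L\le10^{-7}B$.

Let $\theta=(x,\vartheta)\in\mathbb R^2\times\mathbb R$ and $\theta_0=(x_0,0)$. Let $z$ be uniform on $\{\pm\sigma_0\}$. Put $\eta=H/240$ and $\beta'=2\eta/(\rho B)$, and define

$$
\ell(\theta;z)=-z\langle e,x\rangle+\beta'\vartheta .
$$

Take $\Lambda=[-\sigma_0,\sigma_0]\cup\{\lambda_*\}$ with $\lambda_*=2\sigma_0$, and define

$$
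\Omega(\lambda,\theta)=-\beta'\vartheta+
\begin{cases}
h(x)-\langle g_0,x\rangle+\lambda\langle e,x\rangle+\frac L2(\vartheta-B/2)^2, & |\lambda|\le\sigma_0,\\[2pt]
\frac L2\|\theta-\theta_0\|^2, & \lambda=\lambda_*.
\end{cases}
$$

Convexity, smoothness and Assumption 2 are immediate. It remains to bound the minimizers, which exist because $C$ is bounded.

For $|\lambda|\le\sigma_0$, a minimizer has $\vartheta=B/2$ and $Lx=(L-\mu)\Pi x+g_0+(\bar z_i^{tr}-\lambda)e$. Therefore

$$
\|x-x_0\|\le2r_0+\frac{\sqrt2\,a+2\sigma_0}L<\frac B2 . \tag{11}
$$

For $\lambda_*$, the minimizer is within $\sigma_0/L$ of $\theta_0$. Thus the problem is admissible.

The risk is $\beta'\vartheta$. Consequently $F(\lambda)=\eta$ on the interval, while $F(\lambda_*)=0$. The function $\widehat F$ is continuous on the compact set $\Lambda$, so it has a minimizer, and

$$
\mathrm{EE}\ge\eta\ \mathbb P\big(\widehat F(\bar z)<\widehat F(\lambda_*)\big). \tag{12}
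$$

*Step 3: comparing the two hyperparameters.* Put $\delta_i=\bar z_i^{tr}-\bar z$ and $Y_i=y(\delta_i)-y(0)$. Then

$$
\bar z_i^{val}=\bar z-\delta_i/\gamma,\qquad \mathbb E\delta_i^2=\omega^2,\qquad \mathbb E\delta_i^4\le3\omega^4 .
$$

At $\lambda=\bar z$, model $i$ has height $y(\delta_i)$. At $\lambda_*$, it has height $\langle e,x_0\rangle+\rho\bar z_i^{tr}/L$. Hence

$$
\widehat F(\bar z)-\widehat F(\lambda_*)=\eta-X+Z,
$$

where

$$
X=-\frac1{\gamma U}\sum_i\delta_iY_i,
\qquad
Z=-\bar z_w\big(y(0)-\langle e,x_0\rangle\big)-\frac{\bar z}U\sum_iY_i+\frac\rho{LU}\sum_i\bar z_i^{tr}\bar z_i^{val}.
$$

By (5) and $a=100\,\omega$,

$$
\mathbb EX\ge H\Big(\frac1{40}-\frac{600}{L\tau}-\frac{51}{10^4}\Big)\ge\frac H{60}=4\eta. \tag{13}
$$

Jensen's inequality and $|Y_i|\le\tau|\delta_i|$ give $\mathbb EX^2\le3H^2$. By (9) with $t=1/2$,

$$
\mathbb P(X>2\eta)\ge\frac1{43200}.
$$

No independence between splits has been used.

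For the remainder, use $|y(0)-\langle e,x_0\rangle|\le2B$ and Cauchy–Schwarz to get

$$
\mathbb E|Z|\le\frac{2B\sigma_0}{\sqrt N}+\frac{\tau\omega\sigma_0}{\sqrt n}+\frac{\sigma_0^2}{L\sqrt{m(n-m)}}\le Q .
$$

The last inequality uses $\tau\omega\le B/1000$, $\sigma_0\le\sigma/16\le LB/16$, $N\le n$ and $m(n-m)\ge n/2$.

*Step 4: conclusion.* If $X>2\eta$ and $|Z|\le\eta$, then $\widehat F(\bar z)<\widehat F(\lambda_*)$. By (12) and Markov's inequality,

$$
\mathrm{EE}\ge\frac\eta{43200}-Q\ge c_1H_K-Q
$$

for a universal $c_1>0$. If $c_1H_K\ge2Q$, this second problem has $\mathrm{EE}\ge c_1H_K/2\ge Q$. Otherwise, (10) shows that the first problem has excess error at least a constant times $Q+H_K$. In both cases the theorem follows. $\square$

### B.3 The iterates of EHG

**Proof of Proposition 9.** Keep the data, the roof and the initialization of Step 2 above. Let $\varepsilon>0$ be small.

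Let $h_\varepsilon$ be the convolution of $h$ with a smooth probability density supported in the disk of radius $\varepsilon$. It is $\mu$-strongly convex and $L$-smooth, and $\|\nabla h_\varepsilon-\nabla h\|\le L\varepsilon$. By (F1), the corresponding final height $y_\varepsilon$ is $\tau$-Lipschitz and satisfies $|y_\varepsilon-y|\le\tau L\varepsilon$.

Choose smooth functions $t$ and $b$ on $\mathbb R$ such that:

- $|t|\le2\sigma_0$, $|t'|\le\varepsilon$, and $t(\lambda)=\varepsilon\lambda$ whenever $|\varepsilon\lambda|\le\sigma_0$;
- $b$ is supported in $[-1,1]$, $|b|\le\varepsilon$, and $b'(0)=1/(\varepsilon\rho\,\alpha_{out})$.

Define

$$
\ell(\theta;z)=-z\big(\langle e,x\rangle+\vartheta\big),
\qquad
\Omega(\lambda,\theta)=h_\varepsilon(x)-\langle g_0,x\rangle+t(\lambda)\langle e,x\rangle+\frac L2\big(\vartheta-b(\lambda)\big)^2 .
$$

The bound (11) gains the terms $\sigma_0/L+\varepsilon$ and remains below $B/2$. A minimizer also has $|\vartheta|\le\varepsilon+\sigma_0/L$. The gradient variance is $2\sigma_0^2\le\sigma^2$. Thus the problem is admissible.

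Here $F\equiv0$. Since the splits are balanced,

$$
\widehat F(\lambda)=-\frac1U\sum_i\bar z_i^{val}\,y_\varepsilon\big(\bar z_i^{tr}-t(\lambda)\big)-\rho\,\bar z\,b(\lambda)-\frac\rho{LU}\sum_i\bar z_i^{tr}\bar z_i^{val}.
$$

The derivative of the first term is at most $\sigma_0\tau\varepsilon$ in absolute value. Hence $\lambda^{(1)}=\bar z/\varepsilon+O(\varepsilon)$, uniformly over the data, as $\varepsilon\to0$ with all other parameters fixed.

If $\bar z=0$, the second term vanishes identically. Otherwise $|\bar z|\ge\sigma_0/n$, so $\lambda^{(1)}$ lies far outside the support of $b$. In both cases each later step has size $O(\varepsilon)$. Therefore $t(\lambda^{(T)})\to\bar z$ uniformly.

Using $\mathbb E\bar z=0$ and $\mathbb E[\bar z_i^{tr}\bar z_i^{val}]=0$, we obtain

$$
\lim_{\varepsilon\to0}\mathbb E\big[F(\lambda^{(T)})-\widehat F(\lambda^{(T)})\big]
=\mathbb EX+\mathbb E\Big[\frac{\bar z}U\sum_iY_i\Big]
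\ge\frac H{60}-\frac{\tau\omega\sigma_0}{\sqrt n},
$$

where the inequality follows from (13). Since $H\ge H_K/(2\cdot10^6)$ and $\tau\omega\sigma_0<\sigma B$, every sufficiently small $\varepsilon$ gives the claim. $\square$
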